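\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\Code{\mathcal{C}}
\def\Ext{\mathcal{E}}
\def\EMD{\mathrm{EMD}}
\def\Par{\mathrm{par}}
\def\core{\mathrm{core}}
\def\Cond{\textsc{Cond}}
\def\Alg{\textsc{Alg}}

\title{Earth Mover's Distance is Hard for\\ Conditional Sampling and Multi-Pass Streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional sampling oracle returns a random input point from any subset of the domain that an algorithm names. Gouleakis, Tzamos and Zampetakis used it to approximate $k$-means and the weight of the minimum spanning tree at a cost polynomial in the dimension and polylogarithmic in the number of points. They asked how far the power of this model extends.

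We show that it does not extend to optimal transport. For two multisets of $n\le 2^d$ points in $\{0,1\}^d$ and $C\log^2 d/\sqrt d\le\delta\le 1/100$, deciding whether the earth mover's distance is at most $\delta d$ or at least $d/50$ takes $2^{\Omega(\delta\sqrt d)}$ conditional samples in the worst case. The queries may be adaptive and arbitrarily complex.

We then transfer the bound to streaming. For $1\le\alpha\le c\sqrt d/\log^2 d$, an $\alpha$-approximation algorithm that uses $p$ passes and $s$ bits on insertion-only streams of $2^{O(d)}$ points, with repetitions allowed, must have $ps\ge 2^{\Omega(\sqrt d/\alpha)}$. The best published bound we know of is $\Omega(d/\alpha)$. Both results have Euclidean versions.
\end{abstract}

\section{Introduction}

Suppose that a database holds two huge collections of records, a red one and a blue one, each consisting of $n$ points of $\{0,1\}^d$. We would like to know whether they are the same data up to a few changed attributes per record. The usual measure is the \emph{earth mover's distance} (EMD): the average distance between partners in the best perfect matching of red to blue. Estimating it from uniformly random records takes a number of samples exponential in $d$ \cite{DNNR}.

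A database can do more than return uniform samples. The \emph{conditional sampling} oracle of \cite{CFGM,CRS} returns a random record among those that satisfy a chosen predicate. Gouleakis, Tzamos and Zampetakis \cite{GTZ} made this oracle into a model of computation. They showed that it removes the curse of dimensionality for $k$-means and for the weight of the Euclidean minimum spanning tree (MST). Since one pass over the data answers one query, their algorithms are also multi-pass streaming algorithms. They left open which other tasks the model can handle, and what its limitations are.

EMD is the natural test case, as it has been studied alongside MST since the first work on geometric streams \cite{Ind04}. For MST, adaptivity changes the picture completely. In high dimension a one-pass $(1+\eps)$-approximation needs $\Omega(\sqrt n)$ space for small constant $\eps$ \cite{CCJLW}, while \cite{GTZ} achieves it with $\mathrm{poly}(d,\log n)$ passes and space. We prove that for EMD these resources give no constant factor approximation at all.

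\subsection{Previous Work on Sublinear Algorithms for EMD}

\subsubsection{Sampling}

Do Ba, Nguyen, Nguyen and Rubinfeld \cite{DNNR} study EMD under ordinary samples. Niles-Weed and Rigollet \cite{NR} prove an exponential statistical query lower bound for estimating it to accuracy $\Theta(1/\sqrt d)$. Neither result applies to conditional queries, which can isolate and inspect a single point.

With conditional samples, every label-invariant property can be tested with a number of queries polylogarithmic in the domain size, although some specially constructed properties remain hard \cite{CFGM}. The total variation distance between two unknown distributions can be estimated within a similar budget \cite{AFL}. On the cube, this approximates EMD within a factor $d$, up to a small additive error. We know of no earlier lower bound for such coarse approximations of EMD in this model.

\subsubsection{Streaming}

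The standard small-space algorithms use random hierarchical partitions \cite{Ind04,AIK}. Chen, Jayaram, Levi and Waingarten \cite{CJLW} obtain a factor $\tilde O(\log n)$ in two passes and polylogarithmic space. Andoni, Indyk and Krauthgamer \cite{AIK}, building on Khot and Naor \cite{KN}, show that an $\alpha$-approximation needs $\Omega(d/\alpha)$ bits of communication. The recent work of Padaki, Singal and Waingarten \cite{PSW} lists this as the known lower bound for EMD on the cube. It leaves room for a constant factor in $\mathrm{poly}(d)$ space.

\subsection{Our Contribution}

We prove two lower bounds. For the Hamming distance, let $1\le\alpha\le c\sqrt d/\log^2d$.
\begin{enumerate}[label=\alph*.]
\item Approximating EMD within a factor $\alpha$ takes $2^{\Omega(\sqrt d/\alpha)}$ conditional samples, even if an additive error of $1/400$ of the diameter is also allowed (Theorem~\ref{th:cond} and Corollary~\ref{cor:grid}). The additive slack is important, since without it the problem contains exact equality testing.
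\item A randomized $\alpha$-approximation with $p$ passes and $s$ bits has $ps\ge2^{\Omega(\sqrt d/\alpha)}$. This holds for insertion-only streams of length $2^{O(d)}$ in which points may repeat (Theorem~\ref{th:stream}).
\end{enumerate}
For the Euclidean distance both bounds become $2^{\Omega(\sqrt d/\alpha^2)}$, for $1\le\alpha\le cd^{1/4}/\log d$. So with $\mathrm{poly}(d,\log n)$ samples, or passes and space, the approximation factor must grow polynomially in $d$. We do not claim that the exponents are optimal.

\subsubsection{Conditional Sampling}

Our instance consists of many well separated clusters, which we call \emph{sheets}. A point is built from $T\approx\sqrt d$ \emph{atoms} of a hidden random dictionary. Half of the points, the \emph{hubs}, use dictionary atoms only. In the other half, the \emph{leaves}, $t$ random positions carry private noise instead. The distance is large if the leaves of each sheet have a single color, and small if they are colored at random. To tell the difference, an algorithm has to find two leaves of one sheet.

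A query that fixes few of the atoms seen so far cannot single out a sheet. A query that fixes many of them keeps only those leaves whose noise avoids the fixed positions, so the hubs outnumber the leaves by a factor $2^{\Omega(t)}$. The main work is to show that no other query does better, for instance one that uses hashing to filter out the hubs. We mix the atoms so that every query is a symmetric function of the unseen symbols. We then prove that a query large enough to contain a leaf also contains its fair share of hubs.

Masking a few relevant neighbors by many irrelevant ones is an idea from lower bounds for matchings in graphs \cite{PR,BRR}. Codes were used against EMD in \cite{KN,AIK}, and our dictionary resembles a sparse superposition code \cite{JB}.

\subsubsection{Multi-Pass Streaming}

To reach streaming, we run the simulation of \cite{GTZ} in reverse on our instance. We add heavy-tailed noise to the input and hide it among many random blocks of points that cancel at the end. A small-space algorithm then depends on the input through only a few linear measurements, and conditional samples suffice to predict those.

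This step is assembled from known techniques, and we prove it in full. Reductions from streams to linear sketches appear in \cite{LNW,AHLW,HLY,JLY}, and our Fourier argument follows the approach of Hosseini, Lovett and Yaroslavtsev \cite{HLY}. The noise imitates the Cauchy variables of \cite{Ind06}. The sparsification alternates peeling and halving, as in \cite{Kou}; see also \cite{KPS}.

\section{Model and Preliminaries}

\paragraph{Notation} We write $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. The letters $c$ and $C$ denote small and large positive absolute constants. We assume throughout that $d$ is large, and $o(1)$ refers to $d\to\infty$. We use the inequalities of Chernoff, Hoeffding and McDiarmid, and the Paley--Zygmund inequality $\Prob[W\ge\E W/2]\ge(\E W)^2/(4\E W^2)$ for $W\ge0$. Auxiliary parameters are local to their section.

\subsection{Earth Mover's Distance}

For multisets $R,B$ of $n$ points each and $i\in\{1,2\}$, let
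\[\EMD_i(R,B)=\frac1n\ \min_{\text{bijections }\pi:R\to B}\ \sum_{x\in R}\|x-\pi(x)\|_i .\]
An $\alpha$-approximation algorithm outputs a number in $[\EMD_i,\alpha\,\EMD_i]$ with probability at least $2/3$. On $\{0,1\}^d$ we have
\begin{equation}\label{eq:norms}
\EMD_1/\sqrt d\le\EMD_2\le\sqrt{\EMD_1}.
\end{equation}

\subsection{Conditional Sampling}

The input is a list of colored points. A query $\Cond(S)$ names a set $S$ of pairs (location, color). It returns a uniformly random input point in $S$ together with its index, or $\bot$ if there is none. We count only queries, and we do not charge for describing $S$.

We prove our bound for a stronger \emph{tagged} oracle. Every input point carries an independent uniform tag in $[0,1]$. A query is any measurable set of triples (location, tag, color), and the answer is a uniformly random input triple in that set, or $\bot$. By giving each new tag a random unused index, this oracle simulates $\Cond$ on a randomly ordered list. A query is \emph{blind} if membership in it does not depend on the color.

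\subsection{Streaming}

A streaming algorithm reads the same sequence of red and blue points $p$ times and keeps a state of $s$ bits. It has unlimited computing time and free access to its random coins. The stream contains equally many points of each color, and points may repeat.

\section{Basic Tools}

We isolate two probabilistic facts. The first is used in Section~\ref{s:cond} and the second in Section~\ref{s:stream}.

\subsection{Symmetric Functions}

Suppose that a symmetric event has probability $\mu$. The next lemma says that revealing a fraction $\rho$ of the variables rarely raises this probability by much more than a factor $\mu^{-\rho}$. It is a moment version of Han's inequality, in the spirit of hypercontractivity.

\begin{lemma}\label{l:sym}
Let $f:[d]^N\to[0,1]$ be invariant under permutations of its arguments, with mean $\mu>0$. For uniform $z$ let $P_i=\E[f\mid z_1,\dots,z_i]$. Let $\eta>0$ and $\kappa=(1+\eta)d^\eta$. Then for $0\le m\le N$,
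\[\E\big[(P_m/\mu)^{1+\eta}\big]\le\mu^{-\eta\kappa m/N}.\]
\end{lemma}

\begin{proof}
If $\kappa m>N$, this follows from $\E P_m^{1+\eta}\le\mu$. So assume $\kappa m\le N$, which gives $\kappa\le N-i$ for all $i<m$.

Fix $z_1,\dots,z_i$ with $P_i>0$. Consider the law of the remaining variables with density $f/P_i$. Its relative entropy with respect to the uniform law is at most $\ln(1/P_i)$. By symmetry its $N-i$ marginals all have the density $\psi=P_{i+1}/P_i$, and $\psi\le d$. Relative entropy with respect to a product measure is superadditive, so $\E[\psi\ln\psi]\le\ln(1/P_i)/(N-i)$.

For $0\le\theta\le\eta$ and $x\in[0,d]$ we have
\[x^{1+\theta}-1-(1+\theta)(x-1)\le\theta\kappa\,(x\ln x-x+1).\]
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $\theta(1+\theta)x^{\theta-1}\le\theta\kappa/x$. Hence $\E\psi^{1+\theta}\le P_i^{-\theta\kappa/(N-i)}$, that is,
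\[\E\big[P_{i+1}^{1+\theta}\mid z_1,\dots,z_i\big]\le P_i^{1+\theta(1-\kappa/(N-i))}.\]
Apply this for $i=m-1,\dots,0$. Since $\kappa\ge1$, induction on $m$ gives $\prod_{i<m}(1-\frac{\kappa}{N-i})\ge1-\frac{\kappa m}N$. Therefore $\E P_m^{1+\eta}\le\mu^{1+\eta-\eta\kappa m/N}$.
\end{proof}

\subsection{Shifting a Sum}

Let $\Gamma$ be a finite power of $\Z_M$ with $|\Gamma|\ge6$. For $\xi,x\in\Gamma$, let $\langle\xi,x\rangle\in(-\frac12,\frac12]$ be $\xi\cdot x/M$ modulo $1$. The \emph{spectrum} of a random element $Y$ of $\Gamma$ is the set of $\xi$ with $|\E e^{2\pi\mathrm i\langle\xi,Y\rangle}|\ge|\Gamma|^{-2}$. The next lemma combines Bernstein's inequality for band-limited functions with the standard extraction of a Bernoulli part.

\begin{lemma}\label{l:shift}
There is an absolute constant $\eps_0>0$ with the following property. Let $Y=Y_1+\dots+Y_h$ be a sum of independent elements of $\Gamma$. Suppose that $|\langle\xi,w\rangle|\le\eps_0$ for every $\xi$ in the spectrum of any $Y_i$. Then for all $H:\Gamma\to[0,1]$ and $\eps\in(0,1]$,
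\[\E H(Y+w)\le(1+\eps)\,\E H(Y)+2e^{-\eps^2h/128},\]
and the same holds with $Y$ and $Y+w$ exchanged.
\end{lemma}

\begin{proof}
Fix a smooth function $\rho$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi(\theta)=(e^{2\pi\mathrm i\theta}-1)\rho(\theta/\eps_0)$ on $(-\frac12,\frac12]$. Its Fourier coefficients satisfy $\sum_j|c_j|\le\|\psi\|_2+\|\psi'\|_2=O(\sqrt{\eps_0})$. Choose $\eps_0$ so that this sum is at most $1/2$.

Let $f$ be the mass function of $Y_i$ and write $f_a(x)=f(x-a)$. The Fourier transform of $f_w-f-\sum_jc_jf_{jw}$ vanishes on the spectrum and is at most $3|\Gamma|^{-2}$ in absolute value elsewhere. By Fourier inversion this function has $\ell_1$ norm at most $3/|\Gamma|$, so $\|f_w-f\|_1\le1$. Thus $g(x)=\min\{f(x),f(x+w)\}$ has mass at least $1/2$, and $f\ge(g+g_w)/2$. In other words, $Y_i$ is a mixture in which, with weight at least $1/2$, it equals $Z+bw$ for a fair bit $b$ independent of $Z$.

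Condition on the mixture components. Then $Y=Y'+\beta w$, where $\beta\sim\mathrm{Bin}(h',1/2)$ is independent of $Y'$, and $h'\ge h/4$ except with probability $e^{-h/8}$. We may assume $h\ge32/\eps$, since otherwise the claim is trivial. For $h'\ge h/4$ and $j\le(\frac12+\frac\eps8)h'$,
\[\frac{\Prob[\beta=j]}{\Prob[\beta=j+1]}=\frac{j+1}{h'-j}\le1+\eps .\]
Larger values of $\beta$ have total probability at most $e^{-\eps^2h/128}$. This proves the first inequality. For the second, replace $w$ by $-w$ and translate $H$.
\end{proof}

\section{Earth Mover's Distance with Conditional Samples}\label{s:cond}

\subsection{The Instance}

Let $r=10^4$, and suppose for now that $d=rT^2$. Fix an integer $t$ with $C\log^2d\le t\le T/10$. By the Gilbert--Varshamov bound there is a linear code $\Code\subseteq\{0,1\}^T$ of dimension $\lceil T/2\rceil$ and minimum distance at least $T/10$. Its codewords are the \emph{sheets}. We set
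\[Q=2^T,\quad q=2^{\lfloor t/100\rfloor},\quad K=q^2,\quad L=Q/K-1,\quad m=2T^2Q^{T-t},\quad n=m|\Code|.\]
Then $q$ is superpolynomial in $T$, we have $2n\le2^{T^2}$, and
\begin{equation}\label{eq:L}
L/T\ge Q^{1-t/(8T)}.
\end{equation}

For every position $i\in[T]$ and bit $b$ there is a separate \emph{list} $(i,b)$ of $Q$ \emph{atoms}. A \emph{word} of sheet $\omega$ consists of one atom from the list $(i,\omega_i)$ for each $i$. The \emph{dictionary} assigns an independent uniform string in $[d]^r$ to every unordered pair of atoms at different positions. For a collection of strings, let $\Par(\cdot)\in\{0,1\}^d$ record the parity of the number of occurrences of each symbol.

Every sheet has $m$ hubs and $m$ leaves. Each of these points independently draws a uniform word of its sheet and a tag.
\begin{description}
\item[Hubs:] The location of a hub is $\Par$ of the $\binom T2$ strings of the pairs in its word. A hub \emph{uses} all the atoms of its word.
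\item[Leaves:] A leaf also draws a uniform set $I\subseteq[T]$ of size $t$. Its location is computed in the same way, except that every pair of positions meeting $I$ gets a private uniform string. A leaf \emph{uses} the atoms of its word outside $I$.
\end{description}

We color the points, independently of all the choices above, in one of three ways.
\begin{description}
\item[Near:] In every sheet, a random half of the hubs and a random half of the leaves are red.
\item[Far:] In every sheet, a random half of the hubs are red. In a random half of the sheets all leaves are red, and in the other sheets all leaves are blue.
\item[Ideal:] All colors are independent fair coins. This coloring serves only the analysis.
\end{description}
The first two colorings have exactly $n$ points of each color.

\begin{lemma}\label{l:gap}
With probability $1-o(1)$, the near coloring has $\EMD_1\le7td/T$ and the far coloring has $\EMD_1\ge d/40$.
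\end{lemma}

\begin{proof}
For the near coloring, put two points in the same bin if they have the same sheet and their words agree in the last $T-t$ positions. The red and blue counts of a bin are independent binomials with mean $2T^2$, so their expected absolute difference is at most $2T$. Matching within bins therefore leaves an expected fraction of at most $1/(2T)$ of the points unmatched. By Markov's inequality this fraction is at most $t/T$ with probability $1-o(1)$. Two points of one bin share the strings of all pairs that avoid some set of at most $3t$ positions. Their distance is thus at most $2r\cdot3tT=6td/T$. The remaining points are matched at cost at most $d$ per pair.

For the far coloring, fix the words and the sets $I$, and take two points of different sheets. Their words differ in at least $T/10$ positions. The XOR of their locations is therefore the parity vector of between $d/11$ and $d$ independent uniform symbols. Its expected weight is at least $\frac d2(1-e^{-2/11})\ge d/13$. By McDiarmid's inequality, the weight is below $d/20$ with probability at most $e^{-d/3000}$. There are at most $4^{T^2}$ pairs, so with probability $1-o(1)$ all distances between different sheets are at least $d/20$. The sheets with red leaves hold $n/2$ more red points than blue points. Hence every matching has at least $n/2$ edges between different sheets.
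\end{proof}

\subsection{Large Queries Contain Many Hubs}

Fix a blind query $S\subseteq\{0,1\}^d\times[0,1]$. A \emph{partial word} $y$ assigns atoms to some of the positions. Let $U$ be its set of empty positions and let $u=|U|$. We only consider $u\ge t$. The pairs of positions that meet $U$ carry
\[N_u=r\Big(u(T-u)+\binom u2\Big)\]
symbols. Given the strings $g_y$ of the pairs inside $y$, define for $z\in[d]^{N_u}$
\[f_y(z)=\Prob_{\mathrm{tag}}\big[(\Par(g_y,z),\mathrm{tag})\in S\big],\qquad\mu_y=\E_zf_y(z).\]
Whatever $S$ is, the function $f_y$ is symmetric. We call $y$ \emph{heavy} if $\mu_y\ge Q^{-u+t/2}$.

\begin{lemma}\label{l:cover}
Fix $S$, $y$ and $g_y$ such that $y$ is heavy, and fix $KL$ atoms at each position of $U$. Let $W$ be the average of $f_y$ over the dictionary strings of the $(KL)^u$ completions of $y$ by these atoms. Then $\Prob[W<\mu_y/320]\le e^{-K/80}$, where the probability is over the strings of pairs that contain one of these atoms.
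\end{lemma}

\begin{proof}
Write $f=f_y$ and $\mu=\mu_y$. For $J\subseteq U$, let $z_J$ consist of the symbols of the pairs that meet $J$ and avoid $U\setminus J$. Put $\phi_J=\E[f\mid z_J]/\mu$, and call $J$ \emph{bad} for $z$ if $\phi_J>(L/T)^{|J|}$.

\emph{Bad sets are rare.} The empty set is never bad. Neither is $U$, because $\phi_U\le1/\mu\le(L/T)^u$ by \eqref{eq:L}. Now let $|J|=j$ with $0<j<u$. The fraction of the symbols that lie in $z_J$ is
\[\rho=\frac{j(T-u)+\binom j2}{u(T-u)+\binom u2}=\frac ju\Big(1-\frac{u-j}{2T-u-1}\Big).\]
Let $\gamma=\max\{\frac t{2u},\frac{u-j}{2T}\}\le\frac12$. Since $y$ is heavy, $\mu^{-\rho}\le Q^{j(1-\gamma)}$. Apply Lemma~\ref{l:sym} with $\eta=\gamma/(16\ln d)$, for which $\kappa\le1+\gamma/4$. It gives $\E\phi_J^{1+\eta}\le Q^{\eta j(1-3\gamma/4)}$. On the other hand, $(L/T)^j\ge Q^{j(1-\gamma/4)}$ by \eqref{eq:L}. Hence
\[\E[f\,\mathbf 1_{J\text{ bad}}]=\mu\,\E[\phi_J\mathbf 1_{J\text{ bad}}]\le\mu\,Q^{-\eta j\gamma/2}=\mu\,2^{-Tj\gamma^2/(32\ln d)}.\]
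We have $Tj\gamma^2\ge tj(u-j)/(4u)\ge t\min\{j,u-j\}/8$. As $t\ge C\log^2d$, the last display is at most $\mu(10T)^{-\min\{j,u-j\}}$. The sum over all $J$ is at most $2\mu\sum_{i\ge1}10^{-i}\le\mu/2$. So $f'=f\cdot\mathbf 1_{\text{no }J\text{ is bad}}$ has mean $\mu'\ge\mu/2$.

\emph{Second moment.} Take only $L$ atoms at each position of $U$. Let $W_1$ and $W_1'\le W_1$ be the averages of $f$ and $f'$ over the $L^u$ completions. Two completions that agree exactly on $J$ share $z_J$ and are otherwise independent. Such pairs make up a fraction at most $L^{-|J|}$ of all pairs. Since $\E[f'\mid z_J]\le\mu(L/T)^{|J|}$,
\[\E W_1'^2\le\sum_{J\subseteq U}L^{-|J|}\,\mu'\mu\,(L/T)^{|J|}=\mu'\mu(1+1/T)^u\le e\mu'\mu .\]
The Paley--Zygmund inequality gives $\Prob[W_1\ge\mu/4]\ge1/(8e)$, and so $\E e^{-4W_1/\mu}\le e^{-1/40}$.

\emph{Amplification.} We use Hoeffding's averaging argument for $U$-statistics \cite{Hoe}. At every position, split the $KL$ atoms at random into $K$ groups of size $L$. Let $W_b$ be the average of $f$ over the completions that use group $b$ everywhere. For a fixed splitting, $W_1,\dots,W_K$ are independent. Also, $W$ is the mean of $\frac1K\sum_bW_b$ over the splittings. Jensen's inequality gives $\E e^{-4KW/\mu}\le e^{-K/40}$, and Markov's inequality finishes the proof.
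\end{proof}

\subsection{The Leaves of a Visited Sheet Stay Hidden}

Adaptive queries change the conditional law of the dictionary in a complicated way. We avoid describing that law. Instead we delete a few atoms and points that the algorithm has not met, which leaves its run unchanged.

\begin{lemma}\label{l:hidden}
Consider an algorithm that makes $q$ blind queries and sees only locations and tags. The probability that it receives two different leaves of the same sheet is $o(1)$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic. To implement the oracle, give every point an independent uniform rank for each query, and return the point of least rank in the query set. Fix $k\le q$. Let $E$ be the event that the $k$th answer is a new leaf in a sheet that contains an earlier answer. We show that $\Prob[E]=O(K(3/4)^t)$. This suffices because $qK(3/4)^t=o(1)$.

\emph{Step 1: spares.} Independently of everything else, choose a uniform \emph{spare} atom in each list and a uniform \emph{spare} leaf in each sheet. On $E$, call an atom \emph{new} if the $k$th answer uses it and no earlier answer does. Let $u'$ be the number of new atoms. Let $F$ be the event that the $k$th answer and its new atoms are spare, while no earlier answer is spare or uses a spare atom. Given any run in $E$, the event $F$ has probability at least
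\[m^{-1}Q^{-u'}(1-qT/Q-q/m)\ge\tfrac12m^{-1}Q^{-u'}.\]
Therefore
\begin{equation}\label{eq:spare}
\Prob[E]\le2m\,\E\big[Q^{u'}\mathbf 1_{E\cap F}\big].
\end{equation}

The \emph{reference instance} is obtained by deleting the spare leaves and all points that use a spare atom. Run the algorithm on it for $k-1$ queries, with the same ranks. Let $O$ be the set of atoms used by the answers, let $V$ be the set of their sheets, and let $S$ be the next query. Let $N$ be the number of points of the reference instance in $S$. On $E\cap F$, these $k-1$ answers agree with those of the real run, since none of the real ones was deleted.

\emph{Step 2: comparing leaves with hubs.} Condition on the choice of spares, the strings of pairs of non-spare atoms, the random choices of all points other than the spare leaves, and the ranks for the first $k-1$ queries. This fixes $O,V,S$ and $N$. It also fixes $\mu_y$ for each of the at most $q^T$ partial words $y$ with atoms in $O$.

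On $E\cap F$, the $k$th answer is the spare leaf of some sheet $\omega\in V$. The atoms of $O$ that it uses form a partial word $y$ that extends to a word of $\omega$. For given $\omega$ and $y$, that leaf must meet the following conditions in turn.
\begin{itemize}
\item Its set $I$ lies in $U$. This has probability at most $(u/T)^t$.
\item Its word extends $y$. This has probability $Q^{-(T-u)}$.
\item Its $u'=u-t$ atoms in $U\setminus I$ are spare. This has probability $Q^{-u'}$.
\item It lies in $S$. This has probability $\mu_y$, because each of its pairs that meets $U$ has a private string or contains a spare atom, and we have not conditioned on those strings.
\item It has smaller rank than the $N$ reference points in $S$. This has probability $1/(N+1)$.
\end{itemize}

Let $n_y$ be the number of sheets with a word that extends $y$, and put
\[\lambda_y=m\,n_y\,Q^{-(T-u)}\mu_y .\]
If $u<3T/4$, then $(u/T)^t\le(3/4)^t$. If $u\ge3T/4$ and $n_y>0$, then $n_y\ge2^{T/4}$ by linearity of $\Code$. In that case $V$ contains at most a fraction $q2^{-T/4}\le(3/4)^t$ of these sheets. So \eqref{eq:spare} gives
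\[\Prob[E]\le2(3/4)^t\ \E\Big[\frac{\sum_y\lambda_y}{N+1}\Big].\]
The words $y$ that are not heavy contribute at most $q^T\cdot2T^22^TQ^{-t/2}\le1$ to the sum. Let $\Lambda$ be the sum of $\lambda_y$ over heavy $y$. It remains to prove that $\E[\Lambda/(N+1)]=O(K)$.

\emph{Step 3: the hubs are present.} Now condition only on the choice of spares. Fix one of the at most $(2n+1)^q$ sequences of $k-1$ point names or symbols $\bot$. Define $O$, $S$ and $\Lambda$ as if this were the sequence of answers. Condition on the random choices of these points and on the strings of the pairs inside $O$. This fixes $S$, every $\mu_y$ and $\Lambda$. All other strings, words and tags remain independent and uniform.

In each list choose $KL=Q-K$ atoms that are neither spare nor in $O$. Apply Lemma~\ref{l:cover} to every heavy $y$ and every sheet with a word that extends it. Except with probability $q^T2^Te^{-K/80}$, all the resulting averages are at least $\mu_y/320$. Fix such a dictionary.

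Count the hubs outside the fixed sequence that lie in $S$ and whose word completes a heavy $y$ by chosen atoms. Different $y$ have different completions. Each sheet has at least $m/2$ hubs outside the sequence, and $(KL/Q)^T\ge1/2$. So the count is a sum of independent indicators with mean at least $\Lambda/1280$. By the Chernoff bound it is at least $\Lambda/2560-K$, except with probability $e^{-K}$.

Take a union bound over the sequences. For the actual answers of the reference run, $O$ has no spare atom, so the counted hubs belong to the reference instance. Thus $\Lambda\le2560(N+K)$, except with probability $\exp(O(qT^2)-q^2/80)$. In all cases $\Lambda\le q^Tn\le4^{T^2}$. Since $q$ is superpolynomial in $T$, we get $\E[\Lambda/(N+1)]\le2560K+1$.
\end{proof}

\subsection{Completing the Lower Bound}

First consider an algorithm that makes $q$ blind queries but sees the colors of the answers. Under the ideal coloring it could generate those colors itself, so Lemma~\ref{l:hidden} applies. Under the near or far coloring, condition on the uncolored instance and the ranks. Until two leaves of one sheet appear, each new color is drawn without replacement from a balanced urn of size at least $|\Code|$. It is therefore red with probability $\frac12\pm O(q/|\Code|)$. Coupling the runs step by step shows that the near and far transcripts are both within total variation distance $o(1)+O(q^2/|\Code|)=o(1)$ of the ideal one.

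Next consider a general tagged query $S$. Ask the blind query consisting of all pairs (location, tag) that lie in $S$ for at least one color, excluding the points already known to lie outside $S$. Repeat until the answer is $\bot$ or lies in $S$. This simulates the query exactly. Under the ideal coloring each attempt is the last one with probability at least $1/2$. So with probability $1-o(1)$, $q$ blind queries suffice for $q/4$ general ones, and by the previous paragraph this also holds under the other two colorings. Hence $q/4$ tagged queries distinguish near from far with advantage $o(1)$.

For general $d$ and $\delta$, take $T=\lfloor\sqrt{d/r}\rfloor$ and $t=\lfloor\delta T/7\rfloor$, and pad the points with zeros. Together with Lemma~\ref{l:gap}, this proves our first theorem.

\begin{theorem}\label{th:cond}
Let $C\log^2d/\sqrt d\le\delta\le1/100$. There are $n\le2^d$ and two distributions over pairs of $n$-point multisets in $\{0,1\}^d$ with the following properties. With probability $1-o(1)$, the first has $\EMD_1\le\delta d$ and the second has $\EMD_1\ge d/50$. Every adaptive algorithm with at most $2^{c\delta\sqrt d}$ conditional queries, even tagged ones, distinguishes them with advantage $o(1)$.
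\end{theorem}

Given $\alpha$, take $\delta=1/(200\alpha)$ for $\EMD_1$ and $\delta=1/(200\alpha)^2$ for $\EMD_2$. Let $D$ be the diameter of the domain in the chosen norm. By \eqref{eq:norms}, the two cases become
\begin{equation}\label{eq:gap}
\EMD\le D/(200\alpha)\qquad\text{and}\qquad\EMD\ge D/50 .
\end{equation}

The setting of \cite{GTZ} has distinct points on a grid. To reach it, use the theorem in dimension $d-1$ and map $(x,\mathrm{tag})$ to $(\Delta x,\lfloor\Delta\cdot\mathrm{tag}\rfloor)$ with $\Delta=n^3$. The points are distinct with probability $1-o(1)$. The last coordinate adds at most $\Delta$ to each distance, so in the ranges of $\alpha$ below, the bounds in \eqref{eq:gap} weaken only to $D/(100\alpha)$ and $D/51$.

\begin{corollary}\label{cor:grid}
Consider inputs of $2n\le2^d$ distinct points in $\{0,\dots,\Delta\}^d$ with $\Delta=n^3$, and let $D$ be the diameter of this grid. Suppose that an algorithm outputs, with probability at least $2/3$, a number between $\EMD_i-D/400$ and $\alpha\,\EMD_i+D/400$. In the worst case it needs
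\begin{itemize}
\item $2^{\Omega(\sqrt d/\alpha)}$ conditional samples if $i=1$ and $1\le\alpha\le c\sqrt d/\log^2d$;
\item $2^{\Omega(\sqrt d/\alpha^2)}$ conditional samples if $i=2$ and $1\le\alpha\le cd^{1/4}/\log d$.
\end{itemize}
\end{corollary}

\section{Earth Mover's Distance in Multi-Pass Streams}\label{s:stream}

Let $\Alg$ be a streaming $\alpha$-approximation for $\EMD_1$ or $\EMD_2$ on $\Omega=\{0,1\}^d$, with $p$ passes and $s$ bits, where $\alpha\le d$. We construct an algorithm that decides between the two cases of \eqref{eq:gap} with $(psd)^{O(1)}$ tagged queries. It may use unlimited time.

For $v\in\Z^\Omega$ with coordinate sum zero, let $\|v\|$ be the least total cost of matching the positive part of $v$ to its negative part. This quantity is subadditive. If $v$ is the red multiplicity vector of a stream minus the blue one, then the best matching costs $\|v\|$, by the triangle inequality. After adding an $O(d)$-bit counter for the stream length, we may assume that $\Alg$ approximates $\|v\|$ and that $s\ge d$. We may also assume $ps\le2^d$.

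\subsection{The Stream}

Let $\eps=c/p$ for a small enough $c$, and set
\[L=10ps,\quad h=\lceil128(2L+1)/\eps^2\rceil,\quad\ell=\lceil\log(4n/\eps)\rceil,\quad V=\lceil C\alpha(\ell+1)\sqrt h\,\rceil .\]
We write $a\approx b$ if $a\le(1+O(\eps))b+O(4^{-L})$ and the same holds with $a$ and $b$ exchanged. With this $h$, the conclusion of Lemma~\ref{l:shift} reads $\E H(Y+w)\approx\E H(Y)$.

Let the input points be $x_j$ for $j\in[2n]$, with signs $\chi_j=1$ for red and $\chi_j=-1$ for blue. Put $b_j=e_{x_j}-e_0\in\Z^\Omega$, where $e_x$ is the unit vector of $x$. Disjoint groups of binary digits of the tags serve as independent coins attached to the points, and queries can refer to these coins. Using them, let the \emph{level} $X_k$ contain each point independently with probability $2^{-k}$, for $k=0,\dots,\ell$. Define
\begin{equation}\label{eq:v}
v=V\sum_j\chi_jb_j+\sum_{i=1}^h\sum_{k=0}^\ell\sum_{j\in X_k}\zeta_{ikj}\,b_j .
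\end{equation}
The $\zeta_{ikj}$ are independent. Each is a sum of $4^k$ independent steps, and each step is the difference of two fair bits. We call the two terms of \eqref{eq:v} the \emph{signal} and the \emph{noise}.

The signal has norm $Vn\cdot\EMD$. The noise has expected norm at most $2n(\ell+1)\sqrt h\,D$, so with probability at least $0.99$ its norm is at most $VnD/(1000\alpha)$. In that event, an $\alpha$-approximation of $\|v\|$ decides \eqref{eq:gap}.

We always have $\|v\|_1\le B$, where $B=6n(V+h)4^\ell$. Let $\eta=\eps_0/(2B)$ and $P=\lceil10L/\eta^2\rceil$. Choose a power of two $M=2^{O(d)}$ such that
\[M>2(FP+B),\qquad\text{where }F=4h\,2^d\log M.\]
Let $\nu$ be the law on $\Z^\Omega$ with independent $\mathrm{Bin}(P,1/2)$ coordinates. The stream starts with $2F$ blocks of red points, with independent multiplicity vectors $y_1,\dots,y_{2F}\sim\nu$. A final block encodes $z=v-\sum_iy_i$, with the positive part red and the negative part blue. Every block is listed in lexicographic order. The stream has length $2^{O(d)}$, and its difference vector is $v$.

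\subsection{Epochs}

Fix the input, the levels and the coins of $\Alg$. The \emph{transcript} lists the states of $\Alg$ at the ends of all blocks, in all passes. We cut each pass into two \emph{epochs}: the first $F$ blocks, and the rest. During an epoch, one half of the vectors $y_i$ is not read. We call that half \emph{frozen}.

Let $\tau$ be a transcript up to the start of an epoch. The event that $\tau$ occurs has the form
\[\{y_i\in T_i\text{ for all }i\in[2F],\text{ and }z\in T_0\},\]
where the sets $T_i$ depend only on $\tau$. For a set $\Ext$ of extensions of $\tau$ by one epoch and a fixed vector $v$, let $G_\Ext(v)$ be the probability that a transcript in $\Ext$ occurs, conditioned on $y_i\in T_i$ for all $i\in[2F]$. Write $G$ when $\Ext$ contains all extensions. With expectations over the noise,
\begin{equation}\label{eq:kernel}
\Prob[\tau]=\E G(v)\prod_{i=1}^{2F}\nu(T_i),\qquad\Prob[\Ext\mid\tau]=\frac{\E G_\Ext(v)}{\E G(v)} .
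\end{equation}
Let $Y$ be the sum of the frozen vectors, each conditioned on its set $T_i$. The frozen vectors affect the epoch only through $z$. Hence $G_\Ext(v)=\E H_\Ext(v-Y)$ for some function $H_\Ext$ with values in $[0,1]$.

Call $\tau$ \emph{dense} if $\nu(T_i)\ge2^{-L}$ for all $i\in[2F]$, and \emph{typical} if also $\E G(v)\ge2^{-L}$. The vectors $y_i$ and the states after the final block determine $\tau$. Thus $\sum_\tau\prod_i\nu(T_i)\le2^{ps}$. In the same way, $\sum_\tau\prod_{i\ne i_0}\nu(T_i)\le2^{2ps}$ for each $i_0$. By \eqref{eq:kernel}, the probability that some epoch starts with an atypical transcript is at most
\[2p(2F+1)2^{2ps-L}\le0.01,\]
since $\log F=d+O(\log(ps))$.

\begin{lemma}\label{l:linear}
For every dense $\tau$ there is a homomorphism $A_\tau:\Z^\Omega\to\Gamma=\Z_M^{40hL}$, depending only on $\tau$ and the coins of $\Alg$, with the following property. For every $\Ext$ there is $\bar G_\Ext:\Gamma\to[0,1]$ such that $G_\Ext(v)\approx\bar G_\Ext(A_\tau v)$ whenever $\|v\|_1\le B$.
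\end{lemma}

\begin{proof}
All values of $v-Y$ lie in a box of side less than $M$, so we may work in $\Z_M^\Omega$. Split the frozen vectors into $h$ groups of $4\cdot2^d\log M$ vectors, and let $Y_1,\dots,Y_h$ be the group sums. If $\xi$ is in the spectrum of $Y_i$, then at least half of the conditioned vectors in group $i$ have a Fourier coefficient of modulus at least $1/2$ at $\xi$.

Call a frequency $\xi$ \emph{small} if $|\langle\xi,e_x\rangle|<\eta$ for all $x\in\Omega$. If $\xi$ is not small, then $|\hat\nu(\xi)|\le\cos(\pi\eta)^P\le e^{-40L}$. Call a set of frequencies \emph{dissociated} if no nontrivial combination of them with coefficients in $\{-1,0,1\}$ is small.

We claim that a dissociated subset of the spectrum of $Y_i$ has fewer than $40L$ elements. The proof is the Riesz product argument behind Chang's lemma \cite{Cha}. Suppose otherwise. By averaging, some vector $y_a$ of the group has coefficients of modulus at least $1/2$ at $20L$ dissociated frequencies $\xi_l$. Choose phases $\theta_l$ so that $\phi_l(y)=\cos(2\pi\langle\xi_l,y\rangle+\theta_l)$ has mean at least $1/2$ conditioned on $T_a$. Expanding the product into characters gives
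\[\E_\nu\prod_l(1+\phi_l/2)\le1+(3/2)^{20L}e^{-40L}\le2 .\]
By concavity of the logarithm, $\E[\ln(1+\phi_l/2)\mid T_a]\ge\frac34\ln\frac32+\frac14\ln\frac12>\frac18$. By Jensen's inequality the left side of the display is then at least $2^{-L}e^{20L/8}>2$, a contradiction.

Take a maximal dissociated subset of each of the $h$ spectra. Use all these frequencies as the rows of $A_\tau$, padded with zero rows. By maximality, every $\xi$ in one of the spectra is a combination of rows plus a small frequency. So if $A_\tau w=0$ and $\|w\|_1\le2B$, then $|\langle\xi,w\rangle|\le2B\eta=\eps_0$. Lemma~\ref{l:shift} now shows that $G_\Ext(v)\approx G_\Ext(v')$ for any two vectors of $\ell_1$ norm at most $B$ with the same image. Define $\bar G_\Ext$ by choosing one such vector for each image, and let it be $0$ elsewhere.
\end{proof}

\subsection{Simulating One Epoch}

Fix $A=A_\tau$ and let $\lambda=\log|\Gamma|$. The numbers $h,L,V,\ell$ and $1/\eps$ are all at most polynomial in $\lambda$, and $\lambda=(ps)^{O(1)}$. Let $R$ be a sufficiently large fixed power of $\lambda$, and let $\beta=\lambda/\sqrt R$. For $\xi\in\Gamma$ write
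\[u_j=\langle\xi,Ab_j\rangle,\qquad W=\sum_j|u_j| .\]
We say that the levels are \emph{good} for $A$ if for every $\xi\in\Gamma$,
\begin{equation}\label{eq:good}
W\le8\lambda\max_{k,\ j\in X_k}2^k|u_j|\qquad\text{and}\qquad\sum_k\ \sum_{j\in X_k:\ 2^k|u_j|\le\beta}4^ku_j^2\le4\beta W+2\lambda\beta^2 .
\end{equation}

\begin{lemma}\label{l:good}
With probability at least $0.99$ over the levels and the run of $\Alg$, the levels are good for $A_\tau$ for every dense $\tau$ that starts an epoch of the run.
\end{lemma}

\begin{proof}
First fix $A$ and $\xi$ with $W>0$. The points with $|u_j|\ge W/(4n)$ carry at least half of $W$. For each of them let $k_j$ be the least $k\ge0$ with $2^k|u_j|\ge W/(8\lambda)$. Note that $k_j\le\ell$. If some $k_j=0$, the first inequality holds because $X_0$ contains every point. Otherwise $\sum_j2^{-k_j}\ge\sum_j4\lambda|u_j|/W\ge2\lambda$, where the sums are over these points. So the first inequality fails with probability at most $e^{-2\lambda}$.

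The left side of the second inequality is a sum of independent terms in $[0,\beta^2]$ with mean at most $2\beta W$. By the Chernoff bound, it too fails with probability at most $e^{-2\lambda}$.

Now fix the coins of $\Alg$ and the vectors $y_i$, which are independent of the levels. At most $2p2^{ps}$ transcripts $\tau$ remain possible. A union bound over them and over $\xi$ gives failure probability at most $4p2^{ps+\lambda}e^{-2\lambda}\le0.01$.
\end{proof}

The simulation uses the oracle in only one way. Let $Z$ be a set of points described by a query. A \emph{basis} of $Z$ is a maximal subset whose elements $Ab_j$ have distinct subset sums. It has at most $\lambda$ points. We find one with at most $\lambda+1$ queries, by repeatedly asking for a point whose $Ab_j$ is not a $\{-1,0,1\}$-combination of those found so far.

Remove $R$ bases from $Z$ in succession, and call their union $\core(Z)$. For a remaining point $j$, the element $Ab_j$ is a $\{-1,0,1\}$-combination of each of the $R$ bases. By the triangle and Cauchy--Schwarz inequalities, for every $\xi$ and every $j\in Z\setminus\core(Z)$,
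\begin{equation}\label{eq:core}
|u_j|\le\frac1R\sum_{i\in\core(Z)}|u_i|,\qquad u_j^2\le\frac\lambda R\sum_{i\in\core(Z)}u_i^2 .
\end{equation}

We build a random vector $v'$ to stand in for $v$.
\begin{enumerate}
\item \textbf{Keep the large part of the noise.} Find $\core(X_k)$ for $k=0,\dots,\ell$. For $i\in[h]$, let
\[N_i=\sum_k\sum_{j\in\core(X_k)}\zeta_{ikj}b_j.\]
\item \textbf{Sparsify the signal.} Let $Z_0=[2n]$. For $k=0,\dots,\ell$, form $Z_{k+1}$ by keeping each point of $Z_k\setminus\core(Z_k)$ with probability $1/2$, using fresh digits of the tags. Let
\[\sigma=V\sum_k2^k\sum_{j\in\core(Z_k)}\chi_jb_j.\]
\item \textbf{Combine the two.} Let $v'=\sigma+N_1+\dots+N_h$.
\end{enumerate}
This takes $\lambda^{O(1)}$ queries, after which we know the law of $v'$ over the variables $\zeta_{ikj}$. Also $\|v'\|_1\le B$.

\begin{lemma}\label{l:surrogate}
Suppose that $\tau$ is dense and that the levels are good for $A_\tau$. With probability $1-O(\eps)$ over the construction, $\E G_\Ext(v)\approx\E G_\Ext(v')$ for all $\Ext$, where the expectations are over the variables $\zeta_{ikj}$.
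\end{lemma}

\begin{proof}
Call $\xi$ \emph{relevant} if it lies in the common spectrum of the variables $AN_i$. One step of the noise contributes a factor $\cos^2(\pi u_j)\le e^{-8u_j^2}$ to their Fourier coefficient. So a relevant $\xi$ satisfies
\[\sum_k4^k\sum_{j\in\core(X_k)}u_j^2\le\lambda .\]
By \eqref{eq:core}, it has $2^k|u_j|\le\beta$ for $j\in X_k\setminus\core(X_k)$. It also has $2^k|u_j|\le\lambda$ for all $j\in X_k$. Now \eqref{eq:good} gives
\[W\le8\lambda^2,\qquad\sum_k4^k\sum_{j\in X_k\setminus\core(X_k)}u_j^2\le34\beta\lambda^2 .\]
We bound the two contributions to $\langle\xi,A(v-v')\rangle$.

\emph{The omitted noise} contributes $\sum_i\sum_k\sum_{j\in X_k\setminus\core(X_k)}\zeta_{ikj}u_j$. By Hoeffding's inequality, this exceeds $\eps_0/2$ in absolute value with probability at most $2\exp(-\Omega(1/(h\beta\lambda^2)))$. For our choice of $R$ this is at most $2^{-\lambda}4^{-L}$. So, except with probability $4^{-L}$, the contribution is at most $\eps_0/2$ for all relevant $\xi$.

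\emph{The signal.} The set $Z_{\ell+1}$ is empty with probability at least $1-\eps$. In that case the error in the signal telescopes to
\[V\sum_k2^k\sum_{j\in Z_k\setminus\core(Z_k)}\pm\chi_ju_j,\]
where the signs record the halving. Let $W_k=\sum_{j\in Z_k}|u_j|$. By \eqref{eq:core}, $\sum_{j\in Z_k\setminus\core(Z_k)}u_j^2\le W_k^2/R$. By Hoeffding's inequality, both $|\sum\pm\chi_ju_j|$ and $|\sum\pm|u_j||$ over this set are at most $\beta W_k$, except with probability $4e^{-\lambda^2/2}$. So with probability at least $1-\eps$ this holds for all $k$ and $\xi$. Then $2W_{k+1}\le(1+\beta)W_k$, and hence $2^kW_k\le2W$. For relevant $\xi$, the error is at most $2V(\ell+1)\beta W\le\eps_0/2$.

Fix such an outcome of the construction. The vector $w=A(v-v')$ is independent of $N_1,\dots,N_h$. Except with probability $4^{-L}$, it satisfies the hypothesis of Lemma~\ref{l:shift} for the summands $AN_i$. Thus $\E\bar G_\Ext(Av)\approx\E\bar G_\Ext(Av')$, and Lemma~\ref{l:linear} finishes the proof.
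\end{proof}

\subsection{Completing the Simulation}

The sampling algorithm draws the coins of $\Alg$ and generates a transcript one epoch at a time. Given $\tau$, it computes $A_\tau$ and constructs $v'$. It then picks an extension $\tau'$ with probability proportional to $\E G_{\{\tau'\}}(v')$. If $\tau$ is not dense or all these weights vanish, it stops with an arbitrary answer.

Suppose that $\tau$ is typical and that the levels are good for $A_\tau$. The denominator in \eqref{eq:kernel} is then at least $2^{-L}$. By Lemma~\ref{l:surrogate}, the simulated step is within total variation distance $O(\eps+2^{-L})=O(\eps)$ of the true one. The true run meets both conditions in all $2p$ epochs with probability at least $0.98$. So the two transcripts are within distance $0.02+O(p\eps)\le0.05$.

The final state gives the output of $\Alg$. The sampling algorithm therefore decides \eqref{eq:gap} with probability at least $2/3-0.01-0.05>0.6$. In terms of the original space bound, it makes $(psd)^{O(1)}$ tagged queries. Theorem~\ref{th:cond} forces $(psd)^{O(1)}\ge2^{c\delta\sqrt d}$. The right side is superpolynomial in $d$, so we obtain our second theorem.

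\begin{theorem}\label{th:stream}
Suppose that a randomized algorithm with $p$ passes and $s$ bits is an $\alpha$-approximation for $\EMD_i$ on all insertion-only streams of at most $2^{Cd}$ points of $\{0,1\}^d$, with repetitions allowed. Then
\begin{itemize}
\item $ps\ge2^{c\sqrt d/\alpha}$ if $i=1$ and $1\le\alpha\le c\sqrt d/\log^2d$;
\item $ps\ge2^{c\sqrt d/\alpha^2}$ if $i=2$ and $1\le\alpha\le cd^{1/4}/\log d$.
\end{itemize}
\end{theorem}

\section{Conclusions and Future Directions}

Adaptive access separates two problems that are usually studied together. With $\mathrm{poly}(d,\log n)$ conditional samples, or passes and space, the weight of the minimum spanning tree can be approximated within any constant factor above $1$ \cite{GTZ}. With the same resources, the factor for EMD must be $d^{\Omega(1)}$. Since we place no restriction on the query sets, changing the circuit model that describes them cannot help.

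Three questions remain. On the cube, the best factor achievable with $\mathrm{poly}(d)$ samples, allowing a small additive error, lies between $\Omega(\sqrt d/\log^2d)$ and $d$. For constant factors, we do not know whether the exponent $\sqrt d$ is the truth. Finally, our streaming argument uses many blocks, so it does not give a lower bound for interactive communication between two parties.

\end{document}
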